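\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\title{Tight Bounds for Proportionally Fair Makespan\\ under Precedence Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much makespan must be given up to treat $m$ unrelated machines fairly when they can be paid. For independent jobs, Feldman, Garg, Narayan, and Ponitka proved that proportionality costs a factor of exactly $3/2$, and that it costs nothing when costs are normalized. We show that both guarantees break down when jobs have precedence constraints. For non-preemptive schedules of at most $n$ jobs, where $n\ge m$ and a machine's cost is its total processing time, the worst-case loss is
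\[
\Theta\big(1+\min\{\sqrt m,\ \log(n/m)\}\big).
\]
In particular, it is $\Theta(\sqrt m)$ when the number of jobs is unrestricted. The lower bound uses normalized costs and a series-parallel order. It persists if proportionality is required only in expectation, only up to a constant factor, and only after discarding one job. In contrast, the loss is at most $15$ for in-forests and for out-forests, and at most $2$ for arbitrary orders if a job may be interrupted and resumed on the same machine.
\end{abstract}

\section{Introduction}

We consider a project of $n$ indivisible jobs that is to be carried out by $m$ machines. Job $j$ takes time $c_{i,j}$ on machine $i$, and some jobs cannot begin until others have ended. The planner wants a small \emph{makespan}, the time at which the last job ends. Each machine is an agent that cares about the time it spends working and about the payment it receives.

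When the jobs are independent, the effect of fairness on the makespan depends sharply on the fairness notion. Cohen, Feldman, Fiat, Kaplan, and Olonetsky~\cite{CFFKO} showed that \emph{envy-freeness} can increase the makespan by a factor of $\Omega(\log m/\log\log m)$. Feldman, Garg, Narayan, and Ponitka~\cite{FGNP} then considered \emph{proportionality}, which asks that each machine like its own jobs and payment at least as much as it likes those of an average machine. They proved that the worst-case factor is exactly $3/2$. If costs are \emph{normalized}, so that all machines need the same time for the whole set of jobs, the factor is $1$.

These constants are optimal, so what remains to be improved is their scope. The proof in~\cite{FGNP} suggests that the scope should be wide. It splits the machines into pairs and moves work only within a pair, and it is enough to give each job to the faster machine of its pair. No job then becomes longer, and the maximum load at most doubles. Thus the two standard lower bounds for scheduling with precedence constraints, the load and the critical path, are both essentially preserved. This leads to our question:

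\begin{center}
Does proportionality still cost only a constant factor when jobs depend on one another?
\end{center}

The answer is no, and we determine the loss up to a constant factor for all $n\ge m$.

\subsection{Our Results}

The \emph{price of proportionality} of a class of instances is the worst ratio between the best makespan of a proportional schedule and the optimal makespan $\opt$. Table~\ref{tab:bounds} compares our bounds with those of~\cite{FGNP}.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Setting} & \textbf{Upper Bound} & \textbf{Lower Bound}\\ \hline
Independent jobs & $3/2$ \cite{FGNP} & $3/2$ \cite{FGNP}\\
Independent jobs, normalized & $1$ \cite{FGNP} & $1$\\ \hline
Arbitrary orders & $O(\lambda)$ (Theorem~\ref{thm:upper}) & $\Omega(\lambda)$ (Theorem~\ref{thm:lower})\\
Series-parallel orders, normalized & $O(\lambda)$ (Theorem~\ref{thm:upper}) & $\Omega(\lambda)$ (Theorem~\ref{thm:lower})\\ \hline
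In-forests or out-forests & $15$ (Theorem~\ref{thm:forest}) & $3/2$ \cite{FGNP}\\
Arbitrary orders, with preemption & $2$ (Theorem~\ref{thm:preempt}) & $3/2$ \cite{FGNP}\\ \hline
\end{tabular}
\caption{The price of proportionality with $m$ machines and at most $n$ jobs, where $n\ge m$ and $\lambda=1+\min\{\sqrt m,\log(n/m)\}$. Schedules are non-preemptive except in the last row.}
\label{tab:bounds}
\end{table}

Our main result is a lower bound. We prove it for a much weaker requirement than proportionality, called $\alpha$-PROP1 (Definition~\ref{def:prop1}). Under this requirement a machine discards its most expensive job and scales its remaining cost by $\alpha$ before comparing itself with the others.

\begin{restatable}{theorem}{lowerthm}\label{thm:lower}
Let $\alpha\in(0,1]$ and $g=\lceil 16/\alpha\rceil$, and let $L$ be an integer with $1\le L\le \sqrt m/g$. There is a normalized instance with $m$ machines, at most $8gm2^L$ jobs, and a series-parallel order, on which every lottery over non-preemptive schedules that is $\alpha$-PROP1 in expectation has expected makespan at least $\frac{L}{14g}\cdot\opt$.
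\end{restatable}

The theorem covers approximate envy-freeness, EF1, and EFX with payments, which are the three relaxations raised in~\cite{FGNP} as possible routes to a constant factor. None of them gives a constant factor under precedence constraints.

We match the lower bound with schedules that are deterministic and exactly proportional.

\begin{restatable}{theorem}{upperthm}\label{thm:upper}
Let $n\ge m$. Every instance with $m$ machines, at most $n$ jobs, and an arbitrary order has a proportional non-preemptive schedule of makespan at most
\[
\min\Big\{9\sqrt m+18,\ \tfrac32\log_2(n/m)+14\Big\}\cdot\opt .
\]
\end{restatable}

Take $\alpha=1$ and $L=\lfloor\min\{\sqrt m/16,\log_2(n/(128m))\}\rfloor$ in Theorem~\ref{thm:lower}, and use the trivial bound $1$ if this $L$ is not positive. The two theorems then give the following.

\begin{corollary}
For all $n\ge m\ge2$, the price of proportionality for non-preemptive schedules with $m$ machines and at most $n$ precedence-constrained jobs is $\Theta(1+\min\{\sqrt m,\log(n/m)\})$. The same holds for normalized instances with series-parallel orders.
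\end{corollary}

So the price is $\Theta(\log m)$ with $m^2$ jobs, and $2^{\Theta(\sqrt m)}$ jobs are necessary and sufficient for it to reach order $\sqrt m$. We have not optimized any constants.

The hard instance has both forks and joins, and its jobs cannot be interrupted. Our last two results show that these features are needed.

\begin{restatable}{theorem}{forestthm}\label{thm:forest}
Every instance whose order is an in-forest or an out-forest has a proportional non-preemptive schedule of makespan at most $15\cdot\opt$.
\end{restatable}

\begin{restatable}{theorem}{preemptthm}\label{thm:preempt}
If a job may be interrupted and resumed on the same machine, then every instance has a proportional schedule whose makespan is at most twice the optimal makespan in that model.
\end{restatable}

\subsection{Our Techniques}

We rely on the characterization in~\cite{FGNP}: an allocation can be made proportional exactly when its total cost is at most that of a uniformly random allocation.

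In our hard instance, the work comes in $L$ geometrically increasing sizes, and the intended schedule does all of it on slow machines. Proportionality forces a constant fraction of it onto fast machines. The work is synchronized with a chain of tiny \emph{probes}, each of which is cheap on just one fast machine. The probes add too little to the cost of a random allocation to make fairness easy. But they run one after another, so keeping $k$ fast machines busy slows the whole project by a factor of $\Omega(k)$. A schedule may instead stop the chain and use all fast machines at once, but each such stop serves essentially one size. We show that no mixture of these two strategies does better. They balance at $L=\Theta(\sqrt m)$.

For the $O(\sqrt m)$ bound, we take the pairing of machines from~\cite{FGNP} and stretch an optimal schedule by a factor of $\Theta(K)$. Each job then has $K$ possible slots. Longer jobs choose first, and a shorter job that is caught by this choice must use the other machine of the pair. A good choice of slots limits the resulting delay to $(m/K)\cdot\opt$.

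For the $O(1+\log(n/m))$ bound, we split the schedule recursively until at most $m/12$ jobs remain in a piece. In such a piece, we divide all cost-saving moves into at most $m$ classes, each of which can be carried out with a constant slowdown. The best class saves enough.

\subsection{Related Works}

\paragraph{Fair Scheduling With Payments.} The closest work is~\cite{FGNP}, from which we use the three facts stated in Lemmas~\ref{lem:fgnp} and~\ref{lem:pairing}. Envy-free makespan minimization was introduced by Hartline et al.~\cite{HIMSZ}. Cohen et al.~\cite{CFFKO} proved an upper bound of $O(\log m)$ for it, along with the lower bound mentioned above. These papers treat independent jobs. We know of no earlier bound under precedence constraints, apart from the inherited lower bounds and the upper bound of $m$ obtained by running the jobs one at a time on their cheapest machines.

\paragraph{Scheduling With Precedence Constraints.} Feige and Scheideler~\cite{FS} used operations of very different lengths to build job shops whose makespan far exceeds both the load and the longest job. Mastrolilli and Svensson~\cite{MS} developed this idea into hardness results. For strip packing with precedence constraints, Augustine, Banerjee, and Irani~\cite{ABI} gave a logarithmic gap of a similar kind and a logarithmic divide-and-conquer algorithm. Our geometric sizes and our recursive splitting follow these works. In those problems, the input prescribes the resources that a job needs. Here every job can run anywhere, and the conflicts must be forced by a single inequality on the total cost. That inequality becomes vacuous if unwanted assignments are made too expensive, which is why the price stops growing at $\sqrt m$.

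\paragraph{The Price of Fairness.} The general notion is due to Bertsimas, Farias, and Trichakis~\cite{BFT} and to Caragiannis et al.~\cite{CKKK}. In a model without payments, where shares depend on which machines are eligible for a job, Biburger, Megow, and Shahkarami~\cite{BMS} observe that proportionality up to one job can increase the makespan by a factor linear in $m$.

\section{Preliminaries}

\subsection{Job Scheduling}

An instance has machines $[m]=\{1,\dots,m\}$ with $m\ge2$, jobs $[n]$, costs $c_{i,j}>0$, and a strict partial order $\prec$ on the jobs. We write $c_i(X)=\sum_{j\in X}c_{i,j}$. The instance is \emph{normalized} if $c_i([n])$ does not depend on $i$.

\begin{definition}[Schedules]
A \emph{schedule} consists of an allocation $A=(A_1,\dots,A_m)$ of the jobs and, for each $j\in A_i$, an execution interval $[b_j,b_j+c_{i,j})$ with $b_j\ge0$. Jobs on one machine have disjoint intervals. If $\ell\prec j$, then $\ell$ ends no later than $j$ starts. The \emph{makespan} is the last ending time, and $\opt$ is its minimum over all schedules.
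\end{definition}

Schedules are non-preemptive everywhere except in Theorem~\ref{thm:preempt}. An order is \emph{series-parallel} if it is built from single jobs by disjoint union (parallel composition) and by placing one order entirely before another (series composition). It is an \emph{out-forest} if the predecessors of each job form a chain, and an \emph{in-forest} if the successors of each job do.

\subsection{Fairness Notions}

As in~\cite{FGNP}, machine $i$ receives a payment $p_i\in\mathbb R$ and has disutility $c_i(A_i)-p_i$. Idle time costs nothing.

\begin{definition}[Proportionality]
A schedule is \emph{proportional} if there are payments such that, for every machine $i$,
\[
c_i(A_i)-p_i\le \frac1m\sum_{k\in[m]}\big(c_i(A_k)-p_k\big).
\]
\end{definition}

\begin{definition}[$\alpha$-PROP1]\label{def:prop1}
A schedule with payments is \emph{$\alpha$-PROP1} if, for every machine $i$,
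\begin{equation}\label{eq:prop1}
\alpha\Big(c_i(A_i)-\max_{j\in A_i}c_{i,j}\Big)-p_i\le \frac1m\sum_{k\in[m]}\big(c_i(A_k)-p_k\big),
\end{equation}
where an empty maximum is $0$. A lottery over schedules with integrable payments is \emph{$\alpha$-PROP1 in expectation} if~\eqref{eq:prop1} holds after taking expectations.
\end{definition}

Proportionality implies $\alpha$-PROP1. So do envy-freeness, the $\alpha$-envy-freeness of~\cite{FGNP}, and EF1 and EFX with payments, where a machine without jobs must envy nobody. Each of these bounds the left side of~\eqref{eq:prop1} by every single term $c_i(A_k)-p_k$.

\section{Conditions for Fair Allocations}

Let $\cost(A)=\sum_i c_i(A_i)$. Let $\mu_j=\frac1m\sum_i c_{i,j}$ and $\mu(X)=\sum_{j\in X}\mu_j$. An allocation $A$ of a job set $X$ is \emph{mean-efficient} if $\cost(A)\le\mu(X)$. A union of mean-efficient allocations of disjoint job sets is again mean-efficient.

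\begin{lemma}[Feldman et al.~\cite{FGNP}]\label{lem:fgnp}
(a) An allocation admits proportional payments if and only if it is mean-efficient.
(b) For every allocation $B$, there is a mean-efficient allocation $A$ of the same jobs with $\max_i c_i(A_i)\le\frac32\max_i c_i(B_i)$.
\end{lemma}

For the lower bound, we need the necessity in part (a) for the relaxed notion.

\begin{lemma}\label{lem:necessary}
If a lottery is $\alpha$-PROP1 in expectation, then $\mathbb E[\cost(A)]\le \mu([n])/\alpha+m\cdot\max_{i,j}c_{i,j}$.
\end{lemma}
\begin{proof}
Sum the expectation of~\eqref{eq:prop1} over $i$. The payments cancel, and what remains on the right side is $\mu([n])$.
\end{proof}

All our upper bounds start from a schedule $B$ of makespan $M$. We call the machine $h_j$ that runs $j$ in $B$ its \emph{home}. We write $d_j=c_{h_j,j}$, and $I_j=[b_j,b_j+d_j)$ for the execution interval of $j$ in $B$. Note that
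\begin{equation}\label{eq:smallmean}
\text{either $B$ is mean-efficient, or}\quad \mu([n])<\sum_j d_j\le mM .
\end{equation}
The next lemma is the first step of the Anti-Diagonal Mechanism of~\cite{FGNP}.

\begin{lemma}[Feldman et al.~\cite{FGNP}]\label{lem:pairing}
There is an involution $\pi$ of $[m]$ such that the costs $e_j=c_{\pi(h_j),j}$ satisfy $\sum_j e_j\le\mu([n])$.
\end{lemma}
\begin{proof}
Over the $m$ involutions $i\mapsto k-i \pmod m$, the average of $e_j$ is $\mu_j$.
\end{proof}

\section{General Precedence Constraints}

\subsection{The Lower Bound}

\lowerthm*

\paragraph{The instance.} Set
\[
w=\Big\lfloor \frac{m}{gL}\Big\rfloor,\qquad N=2^{L-1},\qquad H=8gN,\qquad \varepsilon=\frac1{2g^2}.
\]
Since $m\ge g^2L^2$, we have
\begin{equation}\label{eq:params}
w\ge gL\qquad\text{and}\qquad \frac m{2g}\le wL\le\Big\lfloor\frac mg\Big\rfloor .
\end{equation}
Split the machines into $g$ groups, each of size $\lfloor m/g\rfloor$ or $\lceil m/g\rceil$. Call the integers $1,\dots,H$ \emph{ticks}, and split them into $8g$ \emph{phases} of $N$ consecutive ticks. In each phase, one group is \emph{slow} and all other machines are \emph{fast}. Every group is slow in exactly eight phases.

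Each job has a \emph{range}, which is a set of consecutive ticks within one phase. There are two kinds of jobs.
\begin{itemize}
\item \emph{Work jobs.} For each $r\in\{0,\dots,L-1\}$, split the ticks into consecutive \emph{blocks} of $2^r$ ticks. Each block is the range of $w$ jobs of \emph{size} $s_j=2^r$. Such a job costs $s_j$ on the slow machines of its phase and $s_j/g$ on the fast ones.
\item \emph{Probes.} For each tick $x$ and each machine $i$ that is fast in the phase of $x$, there is a probe $(x,i)$ with range $\{x\}$. It costs $\varepsilon/m$ on machine $i$ and $\varepsilon$ on every other machine.
\end{itemize}
We put $\ell\prec j$ whenever all ticks in the range of $\ell$ are smaller than all ticks in the range of $j$. We also put $(x,i)\prec(x,i')$ for $i<i'$. Thus all probes form a single chain. The total size of the work jobs is $W=wLH$.

\begin{lemma}\label{lem:instance}
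The instance has at most $8gm2^L$ jobs, is series-parallel and normalized, and has $\opt\le H$.
\end{lemma}
\begin{proof}
There are fewer than $2wH\le mH$ work jobs and at most $mH$ probes, and $2mH=8gm2^L$.

Consider the jobs whose ranges lie within a given block. For a block of one tick, they form the parallel composition of $w$ work jobs and a chain of probes. For a larger block, they form the parallel composition of $w$ work jobs with the series composition of the two half-blocks. The whole order is the series composition of the phases, so it is series-parallel.

All phases have work jobs of the same sizes, and each machine is slow in eight phases. Each machine also has exactly $(8g-8)N$ probes that cost it $\varepsilon/m$, and all other probes cost it $\varepsilon$. Hence the instance is normalized.

Finally, identify tick $x$ with the time interval $[x-1,x)$. In each phase, give $w$ slow machines to each of the $L$ sizes, which is possible by~\eqref{eq:params}. Run every work job exactly during its range. Run the probes of tick $x$ in order, with $(x,i)$ on machine $i$. They take at most $\varepsilon\le1$ time in total and use only fast machines. This is a schedule of makespan $H$.
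\end{proof}

In a given schedule, call a work job \emph{accelerated} if it runs on a machine that is fast in its phase. The heart of the proof is that work can be accelerated only at a limited rate.

\begin{lemma}\label{lem:rate}
In every schedule of makespan $T$, the total size $F$ of the accelerated jobs is at most $7gwT$.
\end{lemma}
\begin{proof}
Let $t_0=0$, and let $t_x$ be the last ending time among the jobs whose ranges lie in $\{1,\dots,x\}$. By the precedence constraints, a job with range $\{x+1,\dots,y\}$ runs within $[t_x,t_y)$. The \emph{periods} $P_x=[t_{x-1},t_x)$ partition $[0,T)$. Each is nonempty, because the probes of tick $x$ run within $P_x$.

Let $j$ be an accelerated job and let $E_j$ be its execution interval, which has length $s_j/g$. Say that $j$ \emph{touches} tick $x$ if $P_x\cap E_j\ne\emptyset$, and that it \emph{covers} $x$ if $P_x\subseteq E_j$. The touched ticks are consecutive and lie in the range of $j$. All of them are covered, except possibly the first and the last. Let $v_j$ be the number of covered ticks. Call $j$ \emph{wide} if $v_j\ge s_j/L$, and \emph{narrow} otherwise.

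\emph{Wide jobs.} Suppose that an accelerated job $j$ runs on machine $i$ and covers $x$. Then the probe $(x,i)$ exists and runs while $i$ is busy with $j$. It therefore runs on another machine and takes time $\varepsilon$. Two jobs on one machine cannot cover the same tick, so distinct pairs $(j,x)$ give distinct probes. Since the probes form a chain, $\varepsilon\sum_j v_j\le T$. The wide jobs thus have total size at most
\[
L\sum_j v_j\le LT/\varepsilon=2g^2LT\le 2gwT,
\]
where the last step uses~\eqref{eq:params}.

\emph{Narrow jobs.} Scan the narrow jobs in nonincreasing order of size. Select a job if its execution interval is disjoint from those of all jobs selected so far, regardless of their machines. The selected jobs run at disjoint times, so their total size is at most $gT$. Charge each narrow job $\ell$ to a selected job $j$ with $s_j\ge s_\ell$ and $E_j\cap E_\ell\neq\emptyset$. A selected job is charged to itself.

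Fix a selected job $j$. If $\ell$ is charged to $j$, then the two touch a common tick, so the range of $\ell$ contains a tick touched by $j$. Consider the blocks of $2^r$ ticks that contain such a tick. At most two of them contain the first or the last tick touched by $j$, and the others consist of covered ticks. Together they have at most $v_j+2\cdot2^r$ ticks. Each block is the range of $w$ work jobs, so the total size charged to $j$ is at most
\[
\sum_{r:\,2^r\le s_j} w\,(v_j+2\cdot 2^r)\le w\,(Lv_j+4s_j)\le 5ws_j .
\]
The narrow jobs thus have total size at most $5gwT$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A group has at most $2m/g$ machines, so a work job has $\mu_j\le 2s_j/g+s_j/g$. By~\eqref{eq:params}, $W\ge mH/(2g)=4mN$. The probes therefore contribute at most $\varepsilon mH\le W/g$ to $\mu([n])$, and
\[
\mu([n])\le 4W/g\le\alpha W/4 .
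\]
The largest cost in the instance is $N$, and $mN\le W/4$. By Lemma~\ref{lem:necessary}, a lottery that is $\alpha$-PROP1 in expectation has $\mathbb E[\cost(A)]\le W/2$.

A work job that is not accelerated costs its full size, so $\cost(A)\ge W-F$. Hence $\mathbb E[F]\ge W/2$, and Lemmas~\ref{lem:rate} and~\ref{lem:instance} give
\[
\mathbb E[T]\ge\frac{\mathbb E[F]}{7gw}\ge\frac{wLH}{14gw}\ge\frac{L}{14g}\cdot\opt. \qedhere
\]
\end{proof}

\subsection{An Upper Bound for Any Number of Jobs}

\begin{lemma}\label{lem:sqrt}
If there is a schedule of makespan $M$, then for every integer $K\ge1$ there is a mean-efficient schedule of makespan at most $(18K+m/K)\cdot M$.
\end{lemma}
\begin{proof}
By~\eqref{eq:smallmean}, we may assume that $\mu([n])\le mM$. Take $\pi$ and $e_j$ from Lemma~\ref{lem:pairing}. Call two jobs $j$ and $\ell$ \emph{rivals} if $h_\ell=\pi(h_j)\ne h_j$. Each job will either \emph{stay} on $h_j$ or \emph{move} to $\pi(h_j)$. Rivals that make the same decision end up on different machines.

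The \emph{window} of $j$ is the stretched interval $18K\cdot I_j$. Its midpoint $z_j$ is the \emph{center} of $j$, and its middle third, of length $6Kd_j$, is the \emph{core}. Each half of the core splits into $K$ \emph{cells} of length $3d_j$. All these intervals are closed on the left and open on the right. Jobs with a common home have disjoint windows. In particular, so do the rivals of any job.

We process the jobs in nonincreasing order of $d_j$. Each job $j$ receives a decision and a \emph{slot} $S_j$ of length $3d_j$ inside its core, as follows.
\begin{enumerate}
\item If $z_j\in S_\ell$ for a previously processed rival $\ell$, then $j$ \emph{follows} $\ell$. It copies the decision of $\ell$, and its slot is centered at $z_j$.
\item Otherwise, $j$ is a \emph{leader}. Choose a half of its core that avoids the slots of all previously processed rivals. Among the $K$ cells of this half, let $S_j$ minimize the sum of $e_\ell$ over the rivals $\ell$ whose centers lie in the cell. The leader moves if $e_j\le3d_j$, and stays otherwise.
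\end{enumerate}

\emph{The procedure is well defined.} Two rivals of $j$ that were processed before $j$ have disjoint windows of length at least $18Kd_j$. Their cores are thus at distance at least $12Kd_j$, so at most one of their slots meets the core of $j$. Hence $\ell$ is unique in Step~1. In Step~2, such a slot does not contain $z_j$, so it avoids one half of the core.

\emph{Jobs on one machine have disjoint slots.} This is clear for jobs with the same home. Any other two jobs on one machine are rivals with different decisions. But suppose that rivals $\ell$ and $j$ have intersecting slots, with $\ell$ processed first. Then $j$ is not a leader, and by the uniqueness above it follows $\ell$. So their decisions agree.

\emph{Only leaders have followers.} Let $j$ follow $\ell$. Since $z_j$ lies in the core of $\ell$ and $d_j\le d_\ell$, the slot $S_j$ lies inside the window of $\ell$. Thus $\ell$ is the only rival of $j$ whose center can lie in $S_j$, and $\ell$ was processed before $j$.

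\emph{The allocation is mean-efficient.} Let $\ell$ be a leader with at least one follower, and let $D_\ell$ be the sum of $d_j$ over its followers. They have disjoint windows, each of length at most $18Kd_\ell$. So their first and last centers are at distance at least $18K(D_\ell-d_\ell)$. Both centers lie in $S_\ell$, which has length $3d_\ell$, and hence $D_\ell\le2d_\ell$. Put $D_\ell=0$ for a leader without followers. A staying leader has $d_\ell-e_\ell<-2d_\ell$, and every other staying job follows a staying leader. Therefore
\[
\cost(A)=\sum_j e_j+\sum_{j\text{ stays}}(d_j-e_j)\le\sum_j e_j+\sum_{\text{staying leaders }\ell}(D_\ell-2d_\ell)\le\mu([n]).
\]

\emph{The makespan is small.} Let the \emph{overrun} $o_j$ be the amount by which the new cost of $j$ exceeds $3d_j$, or $0$ if it does not. Leaders have no overrun, and followers have $o_j\le e_j$. By the choice of the cell in Step~2, every leader $\ell$ satisfies
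\[
\sum_{j\text{ follows }\ell}e_j\le\frac1K\sum\{e_j: j\text{ is a rival of $\ell$ whose center lies in the window of }\ell\}.
\]
Each job appears on the right side for at most one $\ell$. So $\sum_j o_j\le\frac1K\sum_j e_j\le mM/K$.

Start job $j$ at time
\[
\sigma_j=\min S_j+\sum_{\ell:\ \sup S_\ell\le\min S_j}o_\ell .
\]
If $S_\ell$ lies before $S_j$, then $\sigma_j\ge\sigma_\ell+3d_\ell+o_\ell$, so $\ell$ ends by the time $j$ starts. This rules out conflicts on a machine. It also enforces the order, because $\ell\prec j$ implies that the window of $\ell$ lies before that of $j$. Every job ends by time $18KM+\sum_j o_j\le(18K+m/K)M$.
\end{proof}

\subsection{An Upper Bound for Few Jobs}

We decompose the schedule $B$ by a binary tree. A node $v$ has a nonempty job set $Y_v$ and a \emph{span} $J_v$, which is an interval containing $I_j$ for all $j\in Y_v$. The root has all the jobs and the span $[0,M)$. The \emph{pivot} $t_v$ is the $\lceil|Y_v|/2\rceil$-th smallest starting time in $Y_v$, and the \emph{batch} of $v$ is $X_v=\{j\in Y_v:t_v\in I_j\}$. Every other job of $Y_v$ lies entirely before or entirely after $t_v$. These two sets, when nonempty, form the children of $v$. Their spans are the two parts of $J_v\setminus\{t_v\}$.

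Every job lies in exactly one batch, and no two jobs of a batch are comparable. Let $\delta(j)$ be the depth of the batch of $j$, where the root has depth $0$. We use two facts.
\begin{itemize}
\item[(F1)] The nodes of depth $r$ have disjoint spans, and each has at most $n/2^r$ jobs.
\item[(F2)] Suppose that $I_\ell\cap I_j\neq\emptyset$, that $\ell\in X_v$, and that $\delta(\ell)\le\delta(j)$. If $\delta(\ell)=\delta(j)$, then $j\in X_v$. Otherwise, $t_v\notin I_j$.
\end{itemize}
The first follows from the choice of the pivots. For the second, $j$ belongs to the job set of some node of depth $\delta(\ell)$, and this node is $v$ by (F1).

\begin{lemma}\label{lem:few}
If $n\le m/12$ and there is a schedule of makespan $M$, then there is a mean-efficient schedule of makespan at most $7M$.
\end{lemma}
\begin{proof}
Let $\beta_j$ be the minimum of $d_j$ and the $(\lfloor m/2\rfloor+1)$-th smallest of the costs $c_{1,j},\dots,c_{m,j}$. Call a pair $(j,i)$ \emph{improving} if $c_{i,j}<\beta_j$, and call $\beta_j-c_{i,j}$ its \emph{gain}. If $G$ is the total gain of all improving pairs, then
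\begin{equation}\label{eq:gain}
\mu([n])\ge\sum_j\beta_j-G/m .
\end{equation}

\emph{Classes of improving pairs.} An \emph{obstacle} of an improving pair $(j,i)$ is a job $\ell$ with $h_\ell=i$ and $I_\ell\cap I_j\ne\emptyset$. The \emph{type} of the pair is the set
\[
\big\{\min\{\delta(j),\delta(\ell)\}:\ \ell\text{ is an obstacle of }(j,i)\big\}.
\]
The obstacles have disjoint intervals, so at most two of these intervals are not contained in $I_j$. By (F2), these include all obstacles with $\delta(\ell)<\delta(j)$. A type therefore has at most three elements.

We split the pairs of each type into \emph{classes} with two properties: a job occurs at most once in a class, and jobs paired with the same machine in a class have disjoint intervals. We use K\H{o}nig's theorem that the edges of a bipartite graph of maximum degree $\Delta$ split into $\Delta$ matchings.

The pairs of empty type form a bipartite graph between jobs and machines. A job has degree at most $m/2$ by the definition of $\beta_j$, and a machine has degree at most $n\le m/2$. So $m/2$ classes suffice.

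Now fix a nonempty type with largest element $r$. Represent a pair $(j,i)$ of this type by an edge between $j$ and $(v,i)$, where $v$ is the node of depth $r$ with $j\in Y_v$. The pair has an obstacle of depth at least $r$, and this obstacle lies in $Y_v$ by (F1). Thus $i$ is the home of a job in $Y_v$. Both $j$ and $(v,i)$ therefore have degree at most $|Y_v|\le n/2^r$. A matching in this graph is a class by (F1), so $n/2^r$ classes suffice.

At most $1+r+\binom r2$ types have largest element $r$. The total number of classes is at most
\[
\frac m2+\sum_{r\ge0}\Big(1+r+\binom r2\Big)\frac n{2^r}=\frac m2+6n\le m .
\]
Choose a class of total gain at least $G/m$, and let $Z$ be its type. If there are no improving pairs, choose the empty class and $Z=\emptyset$.

\emph{The allocation.} For each pair $(j,i)$ in the chosen class, put $j$ on machine $i$ and call $j$ a \emph{guest}. Leave every other job with $\beta_j=d_j$ at home. Give each remaining job $j$ a machine of cost at most $\beta_j$ that is used by no other job. This is possible because more than $m/2\ge n$ machines have such a cost. By~\eqref{eq:gain}, the allocation is mean-efficient. Moreover, every job $j$ now takes time at most $d_j$.

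\emph{The schedule.} For each node $v$ whose depth is in $Z$, insert a pause of length $2|J_v|$ into the timeline just before time $t_v$. Run the batch $X_v$ during this pause. The jobs of a batch have intersecting intervals, so a machine gets at most two of them, namely one guest and one job at home. Each takes time at most $|J_v|$, so they fit. Start every other job $j$ at time $b_j$ plus the total length of the pauses with $t_v\le b_j$, and run it without interruption, even if a later pause begins. By (F1), the makespan is at most $M+2|Z|M\le7M$.

It remains to check feasibility. Let the \emph{footprint} of $j$ be $\{t_v\}$ if $j$ belongs to a batch $X_v$ whose depth is in $Z$, and $I_j$ otherwise. If one footprint lies entirely before another, then by construction the first job ends by the time the second starts. Each footprint is a subset of $I_j$, so this enforces the order. It also separates any two jobs with disjoint intervals in $B$.

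The only remaining case on a machine is a guest $j$ and one of its obstacles $\ell$. Here $\min\{\delta(j),\delta(\ell)\}\in Z$. If the two depths are equal, then by (F2) the jobs are in one batch and run one after the other in its pause. Otherwise, the footprint of the shallower job is its pivot, which by (F2) lies outside the interval of the other job. The footprints are then disjoint, so there is no conflict.
\end{proof}

\upperthm*
\begin{proof}
Let $B$ be optimal, so that $M=\opt$. By Lemma~\ref{lem:fgnp}(a), it suffices to find mean-efficient schedules. Lemma~\ref{lem:sqrt} with $K=\lceil\sqrt{m/18}\rceil$ gives the ratio $2\sqrt{18m}+18\le9\sqrt m+18$.

For the second bound, cut the tree at depth $D=\lceil\log_2(12n/m)\rceil$. For a node $v$ of depth less than $D$, the batch $X_v$ consists of incomparable jobs, and their loads in $B$ are at most $|J_v|$. Lemma~\ref{lem:fgnp}(b) gives a mean-efficient schedule of $X_v$ of length at most $\frac32|J_v|$. For a node $v$ of depth $D$, we have $|Y_v|\le m/12$. Lemma~\ref{lem:few} gives a mean-efficient schedule of $Y_v$ of length at most $7|J_v|$.

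Concatenate these schedules recursively in the order left child, batch, right child. If $\ell\prec j$, then $I_\ell$ lies before $I_j$, so $\ell$ is never in a later piece than $j$. The result is therefore a mean-efficient schedule. By (F1), its makespan is at most $(\frac32D+7)M\le(\frac32\log_2(n/m)+14)M$.
\end{proof}

\begin{remark}
Optimality of $B$ is used only to set $M=\opt$. The allocation in Lemma~\ref{lem:fgnp}(b) and bipartite edge colorings can be computed in polynomial time. Hence any given schedule can be made proportional in polynomial time, at the loss stated in Theorem~\ref{thm:upper}.
\end{remark}

\section{Forests and Preemption}

For forests, we first run some jobs as in $B$, chosen so that the remaining jobs have a short critical path with respect to the mean costs. The following lemma handles what remains.

\begin{lemma}\label{lem:meanpath}
Let $R$ be a set of jobs with $\mu(R)\le mM$, and suppose that $\mu(P)\le M$ for every chain $P\subseteq R$. Then $R$ has a mean-efficient schedule of makespan at most $14M$.
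\end{lemma}
\begin{proof}
Let $k=\lfloor m/2\rfloor$ and $u=\lfloor m/6\rfloor$, so that $u\le k/3$. Give job $j$ the duration $2\mu_j$, and apply Graham's list scheduling~\cite{Graham} on $u+1$ identical processors. Its makespan is at most the duration of a longest chain plus the average load, which is at most $2M+2mM/(u+1)\le14M$. We keep these time intervals and choose real machines for them.

Let $C_j$ be a set of $k$ cheapest machines for $j$, and let $\gamma_j$ be the largest cost of $j$ in $C_j$. At least $m/2$ machines have cost at least $\gamma_j$, so $\gamma_j\le2\mu_j$. Thus $j$ fits in its interval on any machine of $C_j$. Process the jobs by starting time. The interval of $j$ meets those of at most $u$ earlier jobs. Assign $j$ to a uniformly random machine of $C_j$ that none of them uses. Every outcome is a feasible schedule.

Any job receives any particular machine with probability at most $1/(k-u)$. So a machine $i\in C_j$ is unavailable to $j$ with probability at most $u/(k-u)\le1/2$. Hence $j$ receives $i$ with probability $q_i\ge1/(2k)\ge1/m$, and its expected cost is
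\[
\sum_{i\in C_j}\frac{c_{i,j}}m+\sum_{i\in C_j}\Big(q_i-\frac1m\Big)c_{i,j}\le\sum_{i\in C_j}\frac{c_{i,j}}m+\Big(1-\frac km\Big)\gamma_j\le\mu_j .
\]
Some outcome is therefore mean-efficient.
\end{proof}

\forestthm*
\begin{proof}
Reversing time exchanges the two cases, so consider an out-forest. Let $B$ be optimal. By~\eqref{eq:smallmean}, we may assume that $\mu([n])\le mM$. Let $Q$ be inclusion-maximal among the job sets that are closed under taking predecessors and satisfy $\sum_{j\in Q}d_j\le\mu(Q)$. The empty set is one such set. Let $R=[n]\setminus Q$.

For $j\in R$, the set $P_j=\{\ell\in R:\ell\preceq j\}$ is a chain, and $Q\cup P_j$ is closed under taking predecessors. Maximality of $Q$ gives
\[
\mu(P_j)<\sum_{\ell\in P_j}d_\ell\le M .
\]
Every chain in $R$ lies in some $P_j$, so Lemma~\ref{lem:meanpath} applies to $R$. Run $Q$ as in $B$, and then run $R$ as in that lemma. Both parts are mean-efficient, and the makespan is at most $15M$.
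\end{proof}

With preemption, the pairing of~\cite{FGNP} is enough by itself.

\preemptthm*
\begin{proof}
Let $B$ be an optimal preemptive schedule. Lemma~\ref{lem:pairing} depends only on its allocation, so it still applies. Put each job $j$ on the cheaper of $h_j$ and $\pi(h_j)$. The total cost is at most $\sum_j e_j$, so the allocation is mean-efficient.

Cut the timeline of $B$ into intervals in which each machine is idle or works on a single job, and double every interval. Machine $i$ now serves only jobs with home $i$ or $\pi(i)$, so it serves at most two of the jobs that ran in a given interval. In the doubled interval, it can offer each of them as much time as they had before. Job $j$ is offered $d_j\ge\min\{d_j,e_j\}$ time in total, all within the doubled copies of its old intervals. So every job finishes and the order is respected.
\end{proof}

\section{Conclusion}

The constant price of proportionality found in~\cite{FGNP} extends to in-forests, out-forests, and preemptive schedules. It does not extend to non-preemptive series-parallel projects, where the worst-case price is $\Theta(\sqrt m)$ even for normalized costs. Two questions remain. First, the price of envy-freeness under precedence constraints lies between $\Omega(\sqrt m)$, by Theorem~\ref{thm:lower}, and $m$. Is it asymptotically larger than the price of proportionality, as it is for independent jobs? Second, we have not determined the best constants in Theorems~\ref{thm:forest} and~\ref{thm:preempt}. Is either of them $3/2$?

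\end{document}
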